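\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A short real-variable proof of the Tracy-Widom law for the
maximal eigenvalue of a Gaussian unitary random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the maximal eigenvalue of an $N\times N$ matrix
from the Gaussian Unitary Ensemble (GUE), centered and scaled, converges to the
Tracy-Widom distribution in its Painlev\'e II form. Like Nadal and Majumdar, we
use orthogonal polynomials on a half line, but we assume no scaling form. The
value of the $N$-th orthonormal function at the end point is a positive solution
of a known differential equation, which after rescaling is Painlev\'e II plus one
small term. A maximum principle and a Wronskian inequality justify the passage to
the limit. The proof needs no Fredholm determinant, Plancherel-Rotach formula,
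Riemann-Hilbert problem or random operator, and it establishes the existence and
uniqueness of the Hastings-McLeod solution on the way. The same estimates prove
the Nadal-Majumdar formula for the right large deviation tail, with relative error
$O(1/N)$ on compact subsets of the large deviation region.
\end{abstract}

\section{Introduction}

Among the matrix ensembles that go back to Wigner and Dyson, the Gaussian Unitary
Ensemble is the most tractable. It consists of the $N\times N$ Hermitian matrices
$X$ with density proportional to $e^{-{\rm Tr}(X^2)}$. The eigenvalues have the
joint density~\cite{mehta}
\begin{equation}\label{jpdf}
\mathcal{P}(\lambda_1,\dots,\lambda_N)\propto
e^{-\sum_i\lambda_i^2}\prod_{j<k}(\lambda_j-\lambda_k)^2 ,
\end{equation}
and this is the only fact about random matrices that we shall use. For large $N$
the maximal eigenvalue $\lambda_{\max}$ lies near $\sqrt{2N}$. We are concerned
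with two known descriptions of its departure from this value.

\medskip
\noindent{\bf Typical fluctuations:} These have size $N^{-1/6}$~\cite{forrester}.
Tracy and Widom~\cite{TW1} expressed their law through a solution of the
Painlev\'e II equation studied by Hastings and McLeod~\cite{HM},
\begin{equation}\label{PII}
q''=xq+2q^3,\qquad
q(x)\sim\frac{e^{-\frac23x^{3/2}}}{2\sqrt{\pi}\,x^{1/4}}
\quad\text{as } x\to+\infty .
\end{equation}
Here $\sim$ means that the ratio tends to $1$, so the boundary condition is the
usual $q\sim{\rm Ai}$. Our main purpose is a simpler proof of their theorem.

\medskip
\noindent{\bf Theorem 1.} {\em Problem \eqref{PII} has exactly one real solution
$q$ on $\mathbb{R}$. For the GUE, uniformly in $x\in\mathbb{R}$ as $N\to\infty$,
\begin{equation}\label{TW}
\mathbb{P}_N\Big(\lambda_{\max}\le\sqrt{2N}+\frac{x}{\sqrt2\,N^{1/6}}\Big)
\to F_2(x)=\exp\Big[-\int_x^\infty(s-x)\,q^2(s)\,ds\Big].
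\end{equation}
The corresponding densities converge to $F_2'$ uniformly on compact sets.}

\medskip
\noindent{\bf Large deviations:} Excursions of size $\sqrt N$ to the right are
exponentially rare. They are governed by the rate function~\cite{BDG,MV}
\[
\psi_+(z)=\frac{z\sqrt{z^2-2}}{2}-\ln\frac{z+\sqrt{z^2-2}}{\sqrt2},
\qquad z>\sqrt2 .
\]
Nadal and Majumdar~\cite{NM} found the prefactor (see \cite{BN,EKS} for later and
more general results). Their formulas follow from an estimate that we need for
Theorem~1 in any case.

\medskip
\noindent{\bf Theorem 2.} {\em For the GUE, uniformly for $z$ in compact subsets of
$(\sqrt2,\infty)$, the density and the tail of $\lambda_{\max}$ satisfy, as
$N\to\infty$,}
\begin{align}
\mathcal{P}\big(\lambda_{\max}=z\sqrt N\big)
&=\frac{e^{-2N\psi_+(z)}}{2\pi\sqrt{2N}\,(z^2-2)}\,\big[1+O(1/N)\big],\label{LDpdf}\\
\mathbb{P}_N\big(\lambda_{\max}>z\sqrt N\big)
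&=\frac{e^{-2N\psi_+(z)}}{4\pi\sqrt2\,N\,(z^2-2)^{3/2}}\,\big[1+O(1/N)\big].\label{LDcdf}
\end{align}

Let us recall what the existing proofs of \eqref{TW} involve. The standard one
writes the probability as a Fredholm determinant. It then uses the
Plancherel-Rotach asymptotics of Hermite polynomials, with tail bounds, to pass to
the determinant of the Airy kernel. Finally, commutator identities for the
resolvent give a differential system that reduces to Painlev\'e II. A concise
account is \cite{TW3}, and a complete one is \cite[Ch.~3]{AGZ}. Bloemendal and
Vir\'ag~\cite{BV} identify $F_2$ by verifying a linear partial differential
equation. That verification is short, but it rests on convergence to the stochastic
Airy operator and on properties of the Painlev\'e II Lax pair obtained from a
Riemann-Hilbert problem. Riemann-Hilbert analysis has also been applied directly
to Gaussian weights with a jump near the edge~\cite{BCI}.

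A more elementary line of work stays at finite $N$ as long as possible. Nadal and
Majumdar~\cite{NM}, adapting a method of Gross and Matytsin~\cite{GM}, reach
\eqref{TW} from recursions for orthogonal polynomials on a half line. They assume
that the recursion coefficients have a scaling expansion which can be
differentiated term by term. It is also known that the distribution at finite $N$
is governed by Painlev\'e IV~\cite{TW2,FW}. Chen and Pruessner~\cite{CP} derived
that equation from orthogonal polynomials, and Min and Chen~\cite{MC} studied its
edge scaling by substituting an assumed expansion. The papers \cite{NM,CP} are the
closest to this one. In particular, the identities of Section~3 are those of
\cite{CP} in another normalization, and the form of Painlev\'e IV that we use is the
nonlinear oscillator of Bassom, Clarkson, Hicks and McLeod~\cite{BCHM}. We derive
them in full, but they are not new.

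What we add is the observation that the limit of this oscillator equation can be
taken by elementary means, because the relevant solution is positive and the
nonlinearity has a favorable sign. A barrier argument of the kind due to Keller and
Osserman~\cite{keller,osserman} bounds the solution independently of $N$. A Wronskian
inequality, as in the theory of the Liouville-Green (WKB)
approximation~\cite[Ch.~6]{olver}, then controls its right tail uniformly in $N$. This
turns into a proof the idea of \cite{NM} that the boundary condition in \eqref{PII}
should be read off from the right tail. Apart from calculus, we use only Stirling's
formula, the Arzel\`a-Ascoli theorem and uniqueness for initial value problems.

Section~2 fixes the scaling, and Section~3 derives the exact differential
equation. Section~4 contains the estimates and ends with the proof of Theorem~2.
Theorem~1 is proved in Section~5, which does not depend on that last computation.

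\section{Notations and scaling}

Factors of $\sqrt2$ disappear if we work with $\sqrt2\,\lambda_{\max}$ and the weight
$w(\lambda)=e^{-\lambda^2/2}$. By \eqref{jpdf},
\[
P_N(y):=\mathbb{P}_N\big(\sqrt2\,\lambda_{\max}\le y\big)=\frac{Z_N(y)}{Z_N(\infty)},
\]
where
\[
Z_N(y)=\frac1{N!}\int_{(-\infty,y]^N}\prod_{j<k}(\lambda_j-\lambda_k)^2
\prod_i w(\lambda_i)\,d\lambda_i .
\]
Throughout, $N\ge1$, and the variables $y$ and $x$ are related by
\begin{equation}\label{scaling}
y=2\sqrt\nu+\nu^{-1/6}x=\sqrt\nu\,(2+\varepsilon x),
\qquad \nu=N+\tfrac12,\qquad \varepsilon=\nu^{-2/3}<1 .
\end{equation}
Using $\nu$ in place of $N$ shortens the formulas, and we undo this shift at the
end. The letter $C$ stands for absolute constants, which may change from line to line.

\section{Orthogonal polynomials}

Write $\langle G\rangle=\int_{-\infty}^yG(\lambda)w(\lambda)\,d\lambda$, and let
\[
p_n(\lambda)=\lambda^n+\sigma_n\lambda^{n-1}+\dots,\qquad
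\langle p_np_m\rangle=h_n\delta_{nm},\qquad R_n=h_n/h_{n-1},
\]
define the monic orthogonal polynomials, with $\sigma_0=0$. Their coefficients and
the $h_n$ are rational functions of the moments $\langle\lambda^j\rangle$. The
denominators are Gram determinants, which are positive for all $y\le\infty$. So
these quantities are smooth in $y$ and converge as $y\to\infty$, with
$h_n(\infty)>0$. In this section a prime means $d/dy$.

Our unknown is the value of the orthonormal function at the end point,
\[
u_n(y)=p_n(y)\sqrt{w(y)/h_n}.
\]
{\em It is positive for every real $y$.} Indeed, if $p_n=(\lambda-\mu)\,r$ with
$\mu\ge y$, we would have $0=\langle p_nr\rangle=\langle(\lambda-\mu)r^2\rangle<0$.
Hence the monic polynomial $p_n$ has no zero in $[y,\infty)$.

\subsection{Partition function}

The Vandermonde determinant equals $\det[p_{j-1}(\lambda_i)]$. When its square is
expanded and integrated, only the $N!$ diagonal terms survive, so
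$Z_N=h_0h_1\cdots h_{N-1}$.

For a polynomial $G$ whose coefficients are smooth in $y$, integration by parts and
differentiation under the integral give
\begin{equation}\label{rules}
G(y)w(y)=\langle\partial_\lambda G-\lambda G\rangle,\qquad
\langle G\rangle'=G(y)w(y)+\langle\partial_yG\rangle .
\end{equation}
Take $G=p_n^2$. Since $\partial_\lambda p_n$ and $\partial_yp_n$ have degree less
than $n$, we get
$h_n'=p_n^2(y)w(y)=-\langle\lambda p_n^2\rangle=\langle(p_{n+1}-\lambda p_n)p_n\rangle$.
Therefore
\begin{equation}\label{dh}
(\ln h_n)'=u_n^2=\sigma_{n+1}-\sigma_n,\qquad
(\ln P_N)'=\sum_{n<N}u_n^2=\sigma_N .
\end{equation}

\subsection{A closed differential equation}

Put
\[
u=u_N,\qquad v=\sqrt{R_N}\,u_{N-1},\qquad a=\tfrac12(y+u^2).
\]
The first rule in \eqref{rules}, with $G=p_Np_{N-1}$, reads
$p_N(y)p_{N-1}(y)w(y)=Nh_{N-1}-h_N$. Dividing by $h_{N-1}$,
\begin{equation}\label{uv}
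uv=N-R_N .
\end{equation}
Next let $D=\partial_\lambda+\partial_y$, so that $\deg Dp_n<n$. The two rules
together, with $G=p_Np_m$ and $m<N$, give
$\langle p_m\,Dp_N\rangle=\langle\lambda p_mp_N\rangle=h_N\delta_{m,N-1}$. Thus
\[
Dp_N=R_N\,p_{N-1}.
\]
The coefficient of $\lambda^{N-1}$ in this identity is $N+\sigma_N'=R_N$, and its
value at $\lambda=y$ is $\frac{d}{dy}[p_N(y)]=R_N\,p_{N-1}(y)$. In view of \eqref{dh}
and \eqref{uv}, these two facts say that
\begin{equation}\label{first}
(\ln P_N)''=-uv,\qquad u'=v-au .
\end{equation}

We now compute $R_N'$ in two ways. By \eqref{dh} it equals $R_Nu^2-v^2$. By
\eqref{uv} and \eqref{first} it equals $-v^2+auv-uv'$. As $u>0$, it follows that
$v'=av-R_Nu=(a+u^2)v-Nu$. Hence
\[
u''=v'-au'-\big(\tfrac12+uu'\big)u=(a+u^2)(v-u')-\nu u ,
\]
and since $v-u'=au$,
\[
u''=\Big[\tfrac14(y+u^2)(y+3u^2)-\nu\Big]u .
\]
Finally we set $q_N(x)=\nu^{1/12}u(y)$, so that $u^2=\sqrt\nu\,\varepsilon q_N^2$.
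With \eqref{scaling}, the equation becomes, exactly and on the whole real line,
\begin{equation}\label{ode}
\boxed{\;\frac{d^2q_N}{dx^2}
=\Big[x+2q_N^2+\frac{\varepsilon}{4}\,(x+q_N^2)(x+3q_N^2)\Big]q_N,
\qquad q_N>0.\;}
\end{equation}
At $\varepsilon=0$ this is the Painlev\'e II equation.

\subsection{Normalization at $y=\infty$}

Let $y\to\infty$ with $N$ fixed. The coefficients of $p_n$ converge, so $u_n\to0$.
Then \eqref{uv}, which holds for every index, gives $R_n\to n$. Since
$h_0\to\sqrt{2\pi}$, we have $h_N\to\sqrt{2\pi}\,N!$ and
\begin{equation}\label{norm}
u^2(y)\sim\frac{y^{2N}e^{-y^2/2}}{\sqrt{2\pi}\,N!}.
\end{equation}
Also $(\ln P_N)'\to0$ by \eqref{dh}. We may therefore integrate
$(\ln P_N)''=-uu'-au^2$ from infinity, which gives
\begin{equation}\label{dlogP}
(\ln P_N)'(y)=\frac12\int_y^\infty\big(s+u^2(s)\big)u^2(s)\,ds-\frac12u^2(y).
\end{equation}
The rest of the paper uses only \eqref{ode}, \eqref{norm} and \eqref{dlogP}.

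\section{Right tail of the distribution of $\lambda_{\max}$: uniform estimates}

\subsection{A bound independent of $N$}

We first show that
\begin{equation}\label{apriori}
q_N^2(x)\le|x|+5\qquad\text{for all $N\ge1$ and $x\in\mathbb{R}$.}
\end{equation}
Fix $x_0$, and let $b(x)=1/[1-(x-x_0)^2]$ for $|x-x_0|<1$. Then $b\ge1$ and
$b''=8b^3-6b^2\le8b^3$. The positive function $q_N/b$ tends to $0$ at both ends of
the interval, so it attains its maximum $M$ at an interior point $x_1$. There
$Mb-q_N$ has a minimum equal to $0$, and hence
\[
q_N''\le Mb''\le8b^2q_N\qquad\text{at } x_1 .
\]
At this point, either $x_1+q_N^2<0$, or the $\varepsilon$ term in \eqref{ode} is
nonnegative and so $x_1+2q_N^2\le8b^2$. In both cases $q_N^2\le|x_1|+4b^2$ at $x_1$.
Dividing by $b^2\ge1$ gives $q_N^2(x_0)\le M^2\le|x_1|+4$, which proves
\eqref{apriori}.

\subsection{A Wronskian inequality}

The next lemma will supply both the boundary condition and the uniqueness in
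\eqref{PII}.

\medskip
\noindent{\bf Lemma.} {\em Let $m>0$. Let $f,g$ be positive $C^2$ functions on
$[x,\infty)$ that tend to $0$ at infinity, with $f''/f\ge m^2$ and $g''/g\ge m^2$. Then
\begin{equation}\label{decay}
f(s)\le f(r)\,e^{-m(s-r)}\qquad(s\ge r\ge x),
\end{equation}
and likewise for $g$. If moreover $f/g\to1$ at infinity, then}
\begin{equation}\label{wronski}
\Big|\ln\frac{f(x)}{g(x)}\Big|\le
\frac1{2m}\int_x^\infty\Big|\frac{f''}{f}-\frac{g''}{g}\Big|\,ds .
\end{equation}

\noindent{\em Proof.} Since $f$ is convex and tends to $0$, we have $f'\le0$ and
$f'\to0$. The function $f'^2-m^2f^2$ has derivative $2f'(f''-m^2f)\le0$ and limit
$0$, so it is nonnegative. Thus $f'\le-mf$, which gives \eqref{decay}.

Put $\Delta=f''/f-g''/g$. The Wronskian $f'g-fg'$ vanishes at infinity and has
derivative $\Delta fg$. By \eqref{decay} for $f$ and $g$,
\[
\Big|\Big(\ln\frac fg\Big)'(r)\Big|
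=\Big|\int_r^\infty\Delta(s)\,\frac{f(s)g(s)}{f(r)g(r)}\,ds\Big|
\le\int_r^\infty|\Delta(s)|\,e^{-2m(s-r)}\,ds .
\]
Integrating over $r\ge x$ gives \eqref{wronski}.\hfill$\square$

\subsection{The right tail of $q_N$}

For $x>0$ we compare $q_N$ with the WKB expression
\[
g_N(x)=\frac{1}{2\sqrt\pi\,Q^{1/4}(x)}\exp\Big[-\int_0^x\sqrt{Q(s)}\,ds\Big],
\qquad Q(x)=x+\frac{\varepsilon x^2}{4}.
\]
From \eqref{ode}, and from $Q'^2=1+\varepsilon Q$ and $Q''=\varepsilon/2$, we have
\begin{align*}
\frac{q_N''}{q_N}-Q&=(2+\varepsilon x)\,q_N^2+\frac34\,\varepsilon q_N^4,\\
\frac{g_N''}{g_N}-Q&=\frac{5Q'^2}{16Q^2}-\frac{Q''}{4Q}=\frac{5+3\varepsilon Q}{16Q^2}.
\end{align*}
Both right-hand sides are positive, so $q_N''/q_N\ge x$ and $g_N''/g_N\ge x$. Also
$q_N\to0$ at infinity by \eqref{norm}. Hence \eqref{decay} with $m=1$, together with
\eqref{apriori}, yields
\begin{equation}\label{expo}
q_N(x)\le\sqrt6\,e^{1-x}\qquad(x\ge1).
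\end{equation}
Using this, $Q\ge x$ and $\varepsilon/Q\le4/x^2$, we see that both right-hand sides
are at most $C/x^2$ for $x\ge1$.

It remains to find the limit of $q_N/g_N$ at infinity. Put $k=\sqrt{y^2-4\nu}$, so
that $k^2=4\nu^{1/3}Q$. In the variable $y$,
\begin{equation}\label{gy}
g_N^2=\nu^{1/6}\,\frac{e^{-J}}{2\pi k},\qquad
J(y,\nu)=\int_{2\sqrt\nu}^y\sqrt{s^2-4\nu}\,ds
=\frac{yk}{2}-2\nu\ln\frac{y+k}{2\sqrt\nu}.
\end{equation}
As $y\to\infty$ with $N$ fixed, $yk/2=y^2/2-\nu+o(1)$, and therefore
$e^{-J}/k\sim(e/\nu)^\nu\,y^{2N}e^{-y^2/2}$. Comparison with \eqref{norm} shows that
$q_N/g_N$ tends to the constant $c_N>0$ given by
\[
c_N^2=\frac{\sqrt{2\pi}\,(\nu/e)^\nu}{N!}.
\]
By Stirling's formula, $c_N=1+O(1/N)$. We now apply \eqref{wronski} to $q_N$ and
$c_Ng_N$, with $m=\sqrt x$, and obtain
\begin{equation}\label{tail}
\boxed{\;\Big|\ln\frac{q_N(x)}{c_N\,g_N(x)}\Big|\le\frac{C}{x^{3/2}}
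\qquad\text{for all $N\ge1$ and $x\ge1$.}\;}
\end{equation}

\subsection{Computation of the large deviation tail}

We prove Theorem~2. Fix $z_0>\sqrt2$, and let $y=z\sqrt{2N}$ with $z\ge z_0$ and $N$
large. Write $A\simeq B$ when $A=B\,[1+O(1/N)]$ uniformly in the range considered.
Here $k$ is comparable to $y$, and $x^{-3/2}=O(1/N)$. So \eqref{gy} and \eqref{tail}
give
\[
u^2\simeq\frac{e^{-J}}{2\pi k},\qquad y+u^2\simeq y .
\]
For fixed integers $i,j$ we have
\[
-\frac{d}{dy}\big[y^ik^{j-1}e^{-J}\big]
=y^ik^je^{-J}\Big[1-\frac{i}{yk}-\frac{(j-1)y}{k^3}\Big]\simeq y^ik^je^{-J}.
\]
Thus, to this accuracy, integrating such a term from $y$ to $\infty$ divides it by
$k$. We use this in \eqref{dlogP}, and then once more, to get
\[
(\ln P_N)'=\frac{e^{-J}}{4\pi k^2}\big[y-k+O(y/N)\big],\qquad
-\ln P_N=\frac{e^{-J}}{4\pi k^3}\big[y-k+O(y/N)\big].
\]
In particular $\ln P_N=O(1/N)$, so $P_N'\simeq(\ln P_N)'$ and $1-P_N\simeq-\ln P_N$.

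Now let $z$ also be bounded above. Then $y-k=4\nu/(y+k)$ is comparable to $y$, so
both brackets are $\simeq y-k$. From \eqref{gy},
\[
J(y,N)=2N\psi_+(z),\qquad
\partial_\nu J=-2\ln\frac{y+k}{2\sqrt\nu},\qquad
\partial_\nu^2J=\frac{y}{\nu k}=O(1/N).
\]
Taylor's formula between $\nu$ and $N=\nu-\frac12$ then gives
\[
(y-k)\,e^{-J}\simeq(y-k)\,\frac{y+k}{2\sqrt\nu}\,e^{-2N\psi_+(z)}
\simeq2\sqrt N\,e^{-2N\psi_+(z)} .
\]
Since $k^2\simeq2N(z^2-2)$, and the density of $\lambda_{\max}$ at $z\sqrt N$ is
$\sqrt2\,P_N'(y)$, formulas \eqref{LDpdf} and \eqref{LDcdf} follow.\hfill$\square$

\section{Double scaling limit and the Tracy-Widom law}

We prove Theorem~1 in three steps.

\medskip
\noindent{\bf Uniqueness:} Let $q$ and $\tilde q$ be real solutions of \eqref{PII}.
Choose $x_0\ge1$ so that both take values in $(0,e^{-x}]$ for $x\ge x_0$. Then
$\delta=\sup_{x\ge x_0}|\ln(q/\tilde q)|$ is finite, and
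$|q^2-\tilde q^2|\le2\delta e^{-2x}$ for $x\ge x_0$ by the mean value theorem.
Inequality \eqref{wronski} with $m=1$ gives
\[
\delta\le\int_{x_0}^\infty|q^2-\tilde q^2|\,ds\le e^{-2x_0}\,\delta .
\]
So $\delta=0$. The two solutions agree on a half line, and hence everywhere.

\medskip
\noindent{\bf Existence and convergence of $q_N$:} By \eqref{apriori} and
\eqref{ode}, the functions $q_N$ and $q_N''$ are bounded on each compact interval,
uniformly in $N$. By the mean value theorem so are the $q_N'$. The Arzel\`a-Ascoli
theorem shows that every subsequence has a further subsequence along which $q_N$ and
$q_N'$ converge locally uniformly on $\mathbb{R}$. By \eqref{ode} the second
derivatives then converge too, and the limit $q$ satisfies $q''=xq+2q^3$ on
$\mathbb{R}$. Letting $N\to\infty$ in \eqref{tail} at fixed $x\ge1$, we find
\[
\Big|\ln\Big(2\sqrt\pi\,x^{1/4}e^{\frac23x^{3/2}}q(x)\Big)\Big|\le\frac{C}{x^{3/2}} .
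\]
Thus $q$ solves \eqref{PII}. By uniqueness all these limits coincide, so the whole
sequence $q_N$ converges to $q$ locally uniformly.

\medskip
\noindent{\bf Convergence of the distribution:} Let $L_N(x)=\ln P_N(y)$, so that
$L_N(\infty)=0$. In the variable $x$, formula \eqref{dlogP} reads
\[
L_N'(x)=\int_x^\infty\Big[1+\frac\varepsilon2\big(s+q_N^2(s)\big)\Big]q_N^2(s)\,ds
-\frac{\sqrt\varepsilon}{2}\,q_N^2(x).
\]
By \eqref{expo}, the integrand is at most $Ce^{-s}$ for $s\ge1$, and
$|L_N'(x)|\le Ce^{-x}$ for $x\ge1$. Dominated convergence, applied twice, gives
\[
L_N'(x)\to\int_x^\infty q^2(s)\,ds,\qquad
L_N(x)\to-\int_x^\infty(s-x)\,q^2(s)\,ds=\ln F_2(x),
\]
both locally uniformly on $\mathbb{R}$.

The probability in \eqref{TW} is $P_N(2\sqrt N+N^{-1/6}x)=e^{L_N(x_N)}$, where
\[
x_N=(\nu/N)^{1/6}\,x-2\nu^{1/6}\big(\sqrt\nu-\sqrt N\big)\to x
\]
locally uniformly. It therefore tends to $F_2(x)$, and its derivative
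$(\nu/N)^{1/6}L_N'(x_N)\,e^{L_N(x_N)}$ tends to $F_2'(x)$, locally uniformly.
Finally $F_2(+\infty)=1$, and $F_2(-\infty)=0$ because $q\not\equiv0$. Since the
distribution functions are monotone, the convergence in \eqref{TW} is uniform on
$\mathbb{R}$.\hfill$\square$

\section{Conclusion}

The Tracy-Widom law for the GUE follows from one exact equation, \eqref{ode}, and two
estimates on its solution. The bound \eqref{apriori} gives compactness, and with it
a limit that has no real poles. The bound \eqref{tail} allows the limits
$x\to\infty$ and $N\to\infty$ to be exchanged. The constant that singles out the
Hastings-McLeod solution among the decaying solutions of Painlev\'e II then comes
from Stirling's formula. Taken at $x$ of order $N^{2/3}$, the same bound gives the
right large deviation tail.

Like the derivation in \cite{NM}, the argument is specific to the unitary symmetry
class and to the maximal eigenvalue. The longer proofs recalled in the Introduction
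give further information, such as the Airy kernel formula for $F_2$ or the joint law of
several top eigenvalues, which we have not addressed. It is natural to ask whether
the two estimates have counterparts for the Painlev\'e V and VI equations of the
Laguerre and Jacobi ensembles.

\end{document}
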